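\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\calG}{\mathcal{G}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bfpi}{\boldsymbol{\pi}}
\DeclareMathOperator{\regret}{Reg}
\DeclareMathOperator{\noneq}{NonPNE}
\DeclareMathOperator{\gap}{gap}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{criterion}{Rule}[section]
\newtheorem{observation}{Observation}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Counting Level Crossings: A Short Proof of the\\ Regret Bound for the PPA-Game}
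\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Proportional Payoff Allocation Game (PPA-Game), players choose among resources and share each resource according to their weights. Xu, Wang, Zhang, Li, and Cui gave a decentralized bandit algorithm for this game with regret $O(\log^{1+\eta}T)$. Their proof imports the Pradelski--Young equilibrium selection theorem and a Chernoff bound for Markov chains. We give a short, self-contained proof for the same algorithm that needs no resistance trees, stationary distributions, or mixing times. It counts how often one real-valued potential crosses each level. As in the original proof, the parameters may depend on the perturbed game that the algorithm draws. We show that this dependence is only through one welfare gap, that it disappears when the most efficient equilibrium is unique, and that it cannot be removed in general.
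\end{abstract}

\section{Introduction}
Content creators on a recommendation platform choose topics and divide the attention that each topic attracts. \citet{xu2024} model this competition by the PPA-Game and study players who learn it from bandit feedback. Their main result (their Theorem~4.2) bounds by $O(\log^{1+\eta}T)$ both the regret of each player and the number of rounds spent away from a most efficient pure Nash equilibrium (PNE).

The algorithm alternates between running trial-and-error dynamics and exploiting the arms those dynamics favored. The difficulty is to show that the dynamics favor the right equilibrium. The existing proof takes this from \citet{pradelski2012}, who classify the recurrent classes of an unperturbed process and compare minimum-resistance spanning trees by the method of \citet{young1993}. That theorem concerns a stationary distribution. Passing to finite time then takes the mixing-time inequality of \citet{chung2012} and a second Chernoff argument from \citet{bistritz2021}.

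We replace these steps by a count over a fixed window of rounds. Each state receives a potential $\Phi$, and raising $\Phi$ by $x$ in one round has probability $O(\epsilon^x)$, where $\epsilon$ is the experimentation rate. A trajectory crosses a level downward at most once more often than it crosses it upward. Hence a state is rarely visited if its potential is too high or falls too easily. This single inequality handles discontent players, non-equilibria, and inefficient equilibria. It holds from every initial state, so Markov's inequality gives all the concentration that is needed.

Our contributions are the following.
\begin{itemize}
\item We prove the regret theorem for the unchanged algorithm, including the equilibrium selection step. The only outside tools are the inequalities of Markov and Hoeffding.
\item Our bound holds at every horizon and is uniform over perturbed games with a given welfare gap. It also gives $O(\log T)$ regret when the learning subphases have a large constant length.
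\item We settle the meaning of the expectation in the theorem. In general it must be conditional on the perturbed game, since the unconditional regret can be $T^{1-o(1)}$. If the most efficient PNE is unique, the bound also holds unconditionally.
\end{itemize}

Section~\ref{sect:related} discusses earlier work, Section~\ref{sect:game} recalls the game, Section~\ref{sect:online} gives the algorithm and the results, and Section~\ref{sect:conclusion} concludes. The proofs are in Appendix~\ref{sect:proofs}.

\section{Related Works}\label{sect:related}
\paragraph{Trial-and-Error Learning}
Learning with four moods is due to \citet{young2009}, and the welfare-selecting version used here is due to \citet{pradelski2012}. The local facts behind our proof come from these papers: discontent spreads among interdependent players, benchmarks only rise until a player becomes discontent, and leaving an equilibrium takes two experiments. The sum $\sum_jF(u_j)$, which we use as a potential, is the cost of reaching a state in the analysis of Pradelski and Young. \citet{taupin2025} call one minus this sum the virtual welfare. Our contribution is the counting argument that combines these facts.

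\paragraph{Stochastic Stability}
The proofs of welfare selection for these dynamics that we know use resistance trees, including the recent treatment by \citet{taupin2025}. So do analyses of related rules \citep{shah2024,wang2026}. \citet{ellison2000} gave general criteria for stochastic stability that compare the times needed to enter and leave a set. Balancing the flow across a cut is a classical device for Markov chains \citep{kelly1979}, and our crossing inequality is a finite-time form of it.

\paragraph{Multi-player Multi-Armed Bandits}
Alternating mood-based learning with exponentially long exploitation is the design of \citet{bistritz2021} for the collision model. \citet{xu2024} adapted it to proportional sharing. The model, the algorithm, and the comparison of games in Theorem~\ref{thrm:perturbed} are theirs. We reprove the comparison in quantitative form, along the same lines.

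\section{Proportional Payoff Allocation Game}\label{sect:game}
\begin{definition}[PPA-Game]
There are $N\ge2$ players and $K\ge2$ arms. Arm $k$ has value $\mu_k\in(0,1]$, and player $j$ has weight $w_{j,k}\in(0,1]$ on it. In the game $\calG$, a profile $\bfpi\in[K]^N$ pays player $j$
\[
\calU_j(\bfpi)=\mu_{\pi_j}\,\sigma_j(\bfpi),\qquad\text{where}\quad
\sigma_j(\bfpi)=\frac{w_{j,\pi_j}}{\sum_{i:\,\pi_i=\pi_j}w_{i,\pi_j}}.
\]
\end{definition}

A PNE is a profile at which no player gains by changing arms alone. The welfare $W_{\calG}(\bfpi)=\sum_j\calU_j(\bfpi)$ equals the total value of the occupied arms. A PNE is \emph{most efficient} if no PNE has larger welfare. Write $\mu_{\max}=\max_k\mu_k$.

Let $\delta$ be the largest number such that every unilateral deviation from a PNE loses at least $\delta$, and every other profile admits a unilateral deviation that gains at least $\delta$. Throughout, we assume that a PNE exists and that $\delta>0$. Note that $\delta\le1$. Positive weights and the existence of a PNE are hypotheses of the original regret theorem, and $\delta>0$ is forced by its hypothesis $\Delta<\delta/(4K)$, recalled below.

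\section{Online Learning}\label{sect:online}
\subsection{Framework and Evaluation Metrics}
In round $t$, arm $k$ yields $X_k(t)\in(0,1]$, drawn i.i.d.\ over rounds with mean $\mu_k$. The players choose a profile $\bfpi(t)$. A player $j$ on arm $k$ observes $X_k(t)$ and his own reward $X_k(t)\sigma_j(\bfpi(t))$, and therefore knows his share. His regret is
\[
\regret_j(T)=\sum_{t=1}^T\Big(\max_{k\in[K]}\calU_j(k,\bfpi_{-j}(t))-\calU_j(\bfpi(t))\Big).
\]
Let $\noneq(T)$ count the rounds $t\le T$ in which $\bfpi(t)$ is not a most efficient PNE of $\calG$. A round at a PNE causes no regret, so
\begin{equation}\label{eq:reg}
\regret_j(T)\le\mu_{\max}\noneq(T).
\end{equation}

\subsection{Algorithm}
We restate Algorithm~1 of \citet{xu2024}. Its parameters are positive integers $c_1,c_2,c_3$ and reals $\eta>0$, $\epsilon\in(0,1)$, and $\Gamma$. We always assume $0<\Gamma\le\delta/(4N)$.

\paragraph{Exploration Phase.}
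In each round $t\le c_1K$, player $j$ pulls arm $((t+j)\bmod K)+1$. He lets $\hat\mu_{j,k}$ be the mean of his $c_1$ observations of $X_k$, and draws independent uniform variables $\gamma_{j,k}\in[0,\Gamma]$. This defines the \emph{perturbed game} $\calG'$ and the estimation error $\Delta$:
\[
\calU'_j(\bfpi)=\hat\mu_{j,\pi_j}\,\sigma_j(\bfpi)+\gamma_{j,\pi_j},\qquad
\Delta=\max_{j,k}|\hat\mu_{j,k}-\mu_k|.
\]
The next two subphases then alternate, for $s=1,2,\dots$.

\paragraph{Learning PNE Subphase.}
This subphase lasts $\ell_s=\lceil c_2s^\eta\rceil$ rounds. Each player has a baseline arm $a_j$, a benchmark $u_j$, and one of four moods: discontent ($D$), watchful ($C^-$), content ($C$), or hopeful ($C^+$). We call a player \emph{settled} if he is not discontent. Everyone begins the subphase discontent.

\begin{criterion}[Pulling an arm]
A discontent player pulls a uniformly random arm. A content player \emph{experiments} with probability $\epsilon$, pulling a uniformly random arm other than $a_j$. In every other case the player pulls $a_j$.
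\end{criterion}

\begin{criterion}[Updating the status]\label{rule:update}
Let
\[
F(u)=\frac1{3N}-\frac{u}{(4+3\Gamma)N}\qquad\text{and}\qquad G(u)=NF(u).
\]
Player $j$ computes $v=\calU'_j(\bfpi(t))$ from his share. If he is discontent, then with probability $\epsilon^{F(v)}$ he \emph{accepts}: he becomes content with baseline $\pi_j(t)$ and benchmark $v$. If he experimented and $v>u_j$, then with probability $\epsilon^{G(v-u_j)}$ he \emph{switches} to baseline $\pi_j(t)$ and benchmark $v$, staying content. Otherwise a discontent or experimenting player keeps his status. A settled player who pulled $a_j$ follows this table.
\begin{center}
\begin{tabular}{c|ccc}
\toprule
Mood & $v<u_j$ & $v=u_j$ & $v>u_j$\\
\midrule
$C^-$ & $D$ & $C$ & $C^+$\\
$C$ & $C^-$ & $C$ & $C^+$\\
$C^+$ & $C^-$ & $C$ & $C$, and $u_j\leftarrow v$\\
\bottomrule
\end{tabular}
\end{center}
\end{criterion}
All random choices are independent. A player who ends a round content records one \emph{vote} for the arm he pulled.

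\paragraph{Exploitation Subphase.}
For $c_32^s$ rounds, each player pulls the arm for which he has recorded the most votes in learning subphases $1,\dots,s$.

\subsection{Theoretical Analysis}
Let $\bfpi^*$ maximize the perturbed welfare $W_{\calG'}=\sum_j\calU'_j$ among the PNEs of $\calG$, and put
\[
\gap(\calG')=\min\big\{W_{\calG'}(\bfpi^*)-W_{\calG'}(\bfpi):\ \bfpi\ne\bfpi^*\text{ is a PNE of }\calG\big\},
\]
with $\min\emptyset=\infty$. We call $\calG'$ \emph{$g$-separated} if $\Delta<\delta/(4K)$ and $\gap(\calG')\ge g$.

\begin{theorem}\label{thrm:perturbed}
For every $g>0$ we have $\bbP[\gap(\calG')<g]\le K^{2N}g/\Gamma$, so the gap is almost surely positive. If $\Delta<\delta/(4K)$, then $\calG$ and $\calG'$ have the same PNEs, and $\bfpi^*$ is most efficient in $\calG$. If in addition $\calG$ has only one most efficient PNE, then $\gap(\calG')\ge\delta/4$.
\end{theorem}

\begin{theorem}[Regret Bound]\label{thrm:regret}
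For every $g\in(0,1]$ there is $\epsilon_0=\epsilon_0(N,K,g)>0$ with the following property. For $\epsilon\le\epsilon_0$ and $\eta>0$ there is a finite $M=M(\epsilon,\eta)$ such that, for all $c_1,c_2,c_3$, all $T\ge2$, all $j$, and every $g$-separated realization of $\calG'$,
\begin{align*}
\bbE[\noneq(T)\mid\calG']&\le B(T):=Kc_1+2c_2\log_2^{1+\eta}T+Mc_3,\\
\bbE[\regret_j(T)\mid\calG']&\le\mu_{\max}B(T).
\end{align*}
Suppose also that $c_1\ge8K^2\log T/\delta^2$. Then:
\begin{enumerate}
\item $\calG'$ is $g$-separated with probability at least $1-2NK/T-K^{2N}g/\Gamma$.
\item If $\calG$ has only one most efficient PNE and $\epsilon\le\epsilon_0(N,K,\delta/4)$, both bounds hold without conditioning, with $B(T)+2NK$ in place of $B(T)$.
\end{enumerate}
\end{theorem}

\begin{remark}[Relation to the original statement]
Theorem~4.2 of \citet{xu2024} assumes $\Delta<\delta/(4K)$. For small enough $\epsilon$ and large enough $T$, it asserts the two bounds with $O(c_1+c_2\log^{1+\eta}T+c_3\log T)$ in place of $B(T)$, the factor $K$ being absorbed into the constant. Almost every realization with $\Delta<\delta/(4K)$ is $g$-separated for some $g>0$, and $M\le\log T$ for large $T$. So Theorem~\ref{thrm:regret} gives these bounds with no further assumption on the game.

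The original statement does not display the conditioning on $\calG'$, but its proof chooses both $\epsilon$ and the threshold for $T$ as functions of $\calG'$. Proposition~\ref{prop:lower} below shows that the statement would be false without the conditioning.
\end{remark}

\begin{remark}[Logarithmic regret]\label{rem:log}
The proof also allows $\eta=0$, with $M=5$, provided that $c_2\ge8\lceil\epsilon^{-3}\rceil$. For fixed $c_2,c_3$ and $c_1=O(\log T)$, the bound is then $O(\log T)$.
\end{remark}

\begin{proposition}[Conditioning Is Necessary]\label{prop:lower}
Let $N=K=2$, let all weights be $1$, and let $X_1(t)\equiv1$ and $X_2(t)\equiv3/4$, so that $\Delta=0$ and $\delta=1/4$. Fix $\Gamma$, $c_2$, $c_3$, and $0<\eta<1/2$, and let $c_1=\lceil8K^2\log T/\delta^2\rceil$. For every fixed $\epsilon\in(0,1)$, the regret averaged over $\gamma$ satisfies
\[
\bbE[\regret_j(T)]\ge T^{1-o(1)}.
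\]
If tied votes go to the smaller arm, the same holds when $\epsilon\in(0,1/2]$ is any measurable function of $\gamma$ and $T$.
\end{proposition}

\section{Conclusions}\label{sect:conclusion}
The regret bound for the PPA-Game follows from three two-round estimates and one count of level crossings. The count works directly in finite time, and it identifies the welfare gap as the one feature of the perturbed game on which $\epsilon$ depends. We have not optimized the constants, and the resulting $\epsilon_0$ is far too small to guide practical tuning.

\begin{thebibliography}{99}
\bibitem[Bistritz and Leshem(2021)]{bistritz2021}
I.~Bistritz and A.~Leshem. Game of Thrones: Fully distributed learning for multiplayer bandits. \emph{Mathematics of Operations Research}, 46:159--178, 2021.

\bibitem[Chung et~al.(2012)]{chung2012}
K.-M.~Chung, H.~Lam, Z.~Liu, and M.~Mitzenmacher. Chernoff--Hoeffding bounds for Markov chains: Generalized and simplified. In \emph{STACS}, 2012.

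\bibitem[Ellison(2000)]{ellison2000}
G.~Ellison. Basins of attraction, long-run stochastic stability, and the speed of step-by-step evolution. \emph{Review of Economic Studies}, 67:17--45, 2000.

\bibitem[Hoeffding(1963)]{hoeffding1963}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Kelly(1979)]{kelly1979}
F.~P.~Kelly. \emph{Reversibility and Stochastic Networks}. Wiley, 1979.

\bibitem[Pradelski and Young(2012)]{pradelski2012}
B.~S.~R.~Pradelski and H.~P.~Young. Learning efficient Nash equilibria in distributed systems. \emph{Games and Economic Behavior}, 75:882--897, 2012.

\bibitem[Shah et~al.(2024)]{shah2024}
V.~Shah, B.~L.~Ferguson, and J.~R.~Marden. Trial-and-error learning in decentralized matching markets. arXiv:2411.02377, 2024.

\bibitem[Taupin et~al.(2025)]{taupin2025}
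J.~Taupin, X.~Leturc, and C.~J.~Le~Martret. Improved trial and error learning for random games. arXiv:2509.18955, 2025.

\bibitem[Wang and Wu(2026)]{wang2026}
H.~Wang and M.~Wu. How learning selects equilibria and when it leads to collusion. arXiv:2610.36306, 2026.

\bibitem[Xu et~al.(2024)]{xu2024}
R.~Xu, H.~Wang, X.~Zhang, B.~Li, and P.~Cui. PPA-Game: Characterizing and learning competitive dynamics among online content creators. arXiv:2403.15524, 2024.

\bibitem[Young(1993)]{young1993}
H.~P.~Young. The evolution of conventions. \emph{Econometrica}, 61:57--84, 1993.

\bibitem[Young(2009)]{young2009}
H.~P.~Young. Learning by trial and error. \emph{Games and Economic Behavior}, 65:626--643, 2009.
\end{thebibliography}

\appendix
\section{Omitted Proofs}\label{sect:proofs}
\subsection{Proof of Theorem~\ref{thrm:perturbed}}
\begin{proof}
If $\pi_j\ne\pi'_j$, then $W_{\calG'}(\bfpi)-W_{\calG'}(\bfpi')$ equals $\gamma_{j,\pi_j}$ plus a variable independent of it. It therefore lies in $(-g,g)$ with probability at most $2g/\Gamma$. Summing over at most $K^{2N}/2$ pairs gives the first claim.

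Now let $\Delta<\delta/(4K)$. Since $\calU'_j-\calU_j\in[-\Delta,\Delta+\Gamma]$, the gain from any deviation differs between the two games by at most $2\Delta+\Gamma<\delta$. So they have the same PNEs.

At a PNE of $\calG$, every occupied arm is strictly more valuable than every empty arm, since a move to an empty arm must lose. Hence the occupied sets of any two PNEs are nested. Every occupied arm also has value at least $\delta$, since leaving it loses at least $\delta$. Thus two PNEs with $W_{\calG}(\bfpi')>W_{\calG}(\bfpi)$ differ in welfare by at least $\delta$. As $W_{\calG'}-W_{\calG}\in[-K\Delta,K\Delta+N\Gamma]$, they satisfy
\[
W_{\calG'}(\bfpi')-W_{\calG'}(\bfpi)\ge\delta-2K\Delta-N\Gamma>\delta/4.
\]
This gives both remaining claims.
\end{proof}

\subsection{Proof of Theorem~\ref{thrm:regret}}
\paragraph{Further Notations}
Fix a $g$-separated $\calG'$. We write $x\lesssim y$ if $x\le\kappa y$ for a constant $\kappa$ depending only on $N$ and $K$. Payoffs in $\calG'$ lie in $(0,1+\Gamma]$ and $4+3\Gamma\le5$, so on this range
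\[
\frac1{15N}\le F\le\frac1{3N}\qquad\text{and}\qquad\frac1{15}\le G\le\frac13.
\]
Take $\epsilon\le2^{-15N}$. Then each experiment and each acceptance has probability at most $1/2$. Because weights and estimates are positive, a player's payoff changes whenever one other player joins or leaves his arm.

The baseline and benchmark of a discontent player are never used, so we discard them. The benchmark of a settled player $j$ is a value of $\calU'_j$. The statuses thus form a Markov chain $(Z_t)$ on at most $(1+3K^{N+1})^N$ states, where round $t$ leads from $Z_{t-1}$ to $Z_t$. Let $\calD$ be the set of states with at least one discontent player, and let $z_D$ be the state in which all are discontent. Let $z_{\bfpi}$ be the state in which each player $j$ is content with baseline $\pi_j$ and benchmark $\calU'_j(\bfpi)$, and put $z^*=z_{\bfpi^*}$.

Define the potential
\[
\Phi(z)=\sum_{j\text{ settled in }z}F(u_j)\in[0,1/3],\qquad\text{so that}\qquad
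\Phi(z_{\bfpi})=\frac13-\frac{W_{\calG'}(\bfpi)}{(4+3\Gamma)N}.
\]
A settled player's benchmark never decreases, and $F$ is positive and strictly decreasing. Hence a player's term in $\Phi$ \emph{rises only when he accepts}. It falls when his benchmark rises or he turns discontent. The table in Rule~\ref{rule:update} shows the following.

\begin{observation}\label{ob:two}
Suppose that a settled player keeps pulling his baseline and receiving the same payoff $v$. If $v<u_j$, he turns discontent within two rounds. If $v\ge u_j$, then after two rounds he is content with benchmark $v$. In particular, if $v\ne u_j$, his term in $\Phi$ falls within two rounds.
\end{observation}

\paragraph{Important Lemmas}
Let $q(z)=\bbP\big[\min\{\Phi(Z_1),\Phi(Z_2)\}<\Phi(z)\mid Z_0=z\big]$. The first lemma bounds how easily the potential falls.

\begin{lemma}\label{lemma:fall}
(a) If $z\in\calD\setminus\{z_D\}$, then $q(z)\gtrsim1$. (b) If $\bfpi$ is not a PNE, then $q(z_{\bfpi})\gtrsim\epsilon^{4/3}$. (c) If $\bfpi$ is a PNE, then $q(z_{\bfpi})\gtrsim\epsilon^2$.
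\end{lemma}
\begin{proof}
In each case we make some term fall while nobody accepts.

(a) Pick a discontent player $i$ and a settled player $j$. Placing $i$ on or off arm $a_j$ gives $j$ two different payoffs. So some profile $\bfpi$, with all settled players on their baselines, has $\calU'_j(\bfpi)\ne u_j$. With probability at least $(2K)^{-N}$, this profile is played and nobody accepts. If no term has fallen, the settled players and their baselines are unchanged, and the same bound applies in the next round. Then $j$'s term falls by Observation~\ref{ob:two}.

(b) With probability $\gtrsim\epsilon$, exactly one player experiments and he tries a profitable deviation. He then switches with probability at least $\epsilon^{1/3}$, which raises his benchmark.

(c) Let player $1$ be the only experimenter in two consecutive rounds, using the same arm twice so as to join or leave the arm of player $2$. He does not switch, because $\bfpi$ is a PNE. This event has probability $\gtrsim\epsilon^2$, and player $2$'s term falls by Observation~\ref{ob:two}.
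\end{proof}

Now run the chain from an arbitrary initial state, and set
\[
b=\lceil\epsilon^{-3}\rceil,\qquad n(z)=\sum_{t=0}^{b-1}\bbP[Z_t=z],\qquad
\lambda(z)=b\,\epsilon^{2+\Phi(z)-\Phi(z^*)}.
\]
Since $0\le\Phi\le1/3$, we have $1\le\lambda(z)\le b\epsilon^{5/3}$. The next lemma is the heart of the proof.

\begin{lemma}\label{lemma:cross}
We have $n(z)\lesssim\lambda(z)$ for $z\in\calD$, and $n(z)q(z)\lesssim\lambda(z)$ for every state $z$.
\end{lemma}
\begin{proof}
(a) We first bound $n(z_D)$. From $z_D$ the chain jumps directly to $z^*$ with probability $K^{-N}\epsilon^{\Phi(z^*)}$. As $\bfpi^*$ is a PNE, a lone experiment at $z^*$ changes no baseline or benchmark and makes nobody discontent. A following round without experiments restores $z^*$. Hence the last visit to $z^*$ between two successive jumps is followed by two rounds that contain at least two experiments in total. Any given pair of rounds has this property with probability at most $\binom{2N}{2}\epsilon^2$. Counting the expected number of jumps in rounds $1,\dots,b$ gives
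\[
n(z_D)\,K^{-N}\epsilon^{\Phi(z^*)}\le1+2N^2\epsilon^2b\lesssim b\epsilon^2.
\]
Since $\Phi(z_D)=0$, this says that $n(z_D)\lesssim\lambda(z_D)$.

(b) Next we count crossings. Fix $z$ and let $x=\Phi(z)$. Call a round an \emph{upcrossing} if it enters the set $\{\Phi\ge x\}$, and a \emph{downcrossing} if it leaves this set. An upcrossing from a state $y$ requires $y\in\calD$, and requires some set of players to accept payoffs whose $F$-values sum to at least $x-\Phi(y)$. Given the profile played, a union bound over sets of players shows that this has probability at most
\[
2^N\epsilon^{x-\Phi(y)}=2^N\lambda(z)/\lambda(y).
\]
On the other hand, each visit to $z$ is followed within two rounds by a downcrossing with probability $q(z)$, and each downcrossing serves at most two visits. Crossings alternate, so the downcrossings in rounds $1,\dots,b+1$ exceed the upcrossings in rounds $1,\dots,b$ by at most one. Taking expectations and dividing by $\lambda(z)\ge1$, we obtain
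\begin{equation}\label{eq:cross}
\frac{n(z)q(z)}{\lambda(z)}\le2+2^{N+1}\sum_{y\in\calD:\ \Phi(y)<\Phi(z)}\frac{n(y)}{\lambda(y)}.
\end{equation}

(c) Go through $\calD$ in increasing order of $\Phi$, starting from the bound for $z_D$. By \eqref{eq:cross} and Lemma~\ref{lemma:fall}(a), each state in turn satisfies $n(z)\lesssim\lambda(z)$. The number of steps is bounded in terms of $N$ and $K$, and hence so is the final constant. The right side of \eqref{eq:cross} is therefore $\lesssim1$ for every $z$.
\end{proof}

Call a learning round \emph{good} if it starts at $z^*$ and nobody experiments, and \emph{bad} otherwise. In a good round, every player $j$ votes for $\pi^*_j$.

\begin{lemma}\label{lemma:block}
From any initial state, the expected number of bad rounds among the first $b$ is $\lesssim b\,\epsilon^{g/(5N)}$.
\end{lemma}
\begin{proof}
Lemmas~\ref{lemma:fall} and~\ref{lemma:cross} give
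\[
n(z)\lesssim
\begin{cases}
\lambda(z)\le b\epsilon^{5/3}&\text{if }z\in\calD,\\
\lambda(z)\epsilon^{-4/3}\le b\epsilon^{1/3}&\text{if }z=z_{\bfpi}\text{ and }\bfpi\text{ is not a PNE},\\
\lambda(z)\epsilon^{-2}=b\epsilon^{\Phi(z)-\Phi(z^*)}\le b\epsilon^{g/(5N)}&\text{if }z=z_{\bfpi}\text{ and }\bfpi\ne\bfpi^*\text{ is a PNE}.
\end{cases}
\]
If $Z_{t-2},Z_{t-1},Z_t\notin\calD$ and nobody experiments in rounds $t-1$ and $t$, then one profile $\bfpi$ is played twice, and $Z_t=z_{\bfpi}$ by Observation~\ref{ob:two}. So the states other than $z^*$ that are not listed above receive at most
\[
2+3\sum_{y\in\calD}n(y)+2N\epsilon b\lesssim b\epsilon
\]
visits in expectation. Finally, at most $N\epsilon b$ rounds contain an experiment in expectation. Adding these bounds and using $g/(5N)<1/3$ proves the lemma.
\end{proof}

The regret bound now follows by splitting the learning rounds into blocks.

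\begin{proof}[Proof of Theorem~\ref{thrm:regret}]
By Lemma~\ref{lemma:block}, choose $\epsilon_0(N,K,g)\le2^{-15N}$ so that, for $\epsilon\le\epsilon_0$ and from any state, the expected fraction of bad rounds among the next $b$ is at most $1/6$. Let the algorithm run indefinitely. Parts (a) and (b) are conditional on $\calG'$.

(a) We bound the probability that exploitation subphase $s$ fails to play $\bfpi^*$. Let $L_s=\ell_1+\dots+\ell_s$. Cut each of the first $s$ learning subphases into blocks of $b$ rounds. This gives at most $L_s/b$ blocks and fewer than $sb$ leftover rounds. Let $Y_r$ be the fraction of bad rounds in block $r$. Since $4^y\le1+3y$ on $[0,1]$, the expectation of $4^{Y_r}$ given everything before the block is at most $3/2$. Hence $\bbE\big[4^{\sum_rY_r}\big]\le(3/2)^{L_s/b}$.

If more than $L_s/2$ rounds are good, then $\pi^*_j$ has a strict majority of the votes of each player $j$. Failure therefore forces $\sum_rY_r\ge L_s/(2b)-s$. By Markov's inequality, its probability is at most
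\[
4^{\,s-L_s/(2b)}\,(3/2)^{L_s/b}=4^s\,(3/4)^{L_s/b}.
\]

(b) By Theorem~\ref{thrm:perturbed}, $\bfpi^*$ is a most efficient PNE of $\calG$. Since $L_s\ge s^{1+\eta}/(1+\eta)$, the expected contribution of all exploitation subphases to $\noneq(T)$ is at most
\[
c_3\sum_{s\ge1}8^s(3/4)^{L_s/b}\le c_3M,\qquad
M:=\sum_{s\ge1}8^s(3/4)^{s^{1+\eta}/((1+\eta)b)}<\infty.
\]
(For $\eta=0$ and $c_2\ge8b$, the first sum is at most $\sum_{s\ge1}0.81^s<5$, which gives Remark~\ref{rem:log}.) At least $2^s$ rounds precede learning subphase $s$, so only those with $s\le\log_2T$ begin by round $T$. Together they last at most $2c_2\log_2^{1+\eta}T$ rounds. Adding the $Kc_1$ exploration rounds gives $B(T)$, and \eqref{eq:reg} gives the regret bound.

(c) The mean of $m$ independent $[0,1]$-valued variables differs from its expectation by $x$ or more with probability at most $2e^{-2mx^2}$ \citep{hoeffding1963}. For $c_1\ge8K^2\log T/\delta^2$, this yields
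\[
\bbP[\Delta\ge\delta/(4K)]\le2NK\,e^{-c_1\delta^2/(8K^2)}\le2NK/T.
\]
With Theorem~\ref{thrm:perturbed}, this proves item~1. If the most efficient PNE is unique, then $\calG'$ is $(\delta/4)$-separated outside this event. The event itself adds at most $2NK$ to $\bbE[\noneq(T)]$, which proves item~2.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}
This proposition is not used in the proof of Theorem~\ref{thrm:regret}.
\begin{proof}
Let $s$ index the last exploitation subphase completed by round $T$, so that $2^s=\Theta(T)$. If both players exploit the same arm in it, each incurs regret at least $1/4$ per round. It suffices to show that this happens with probability at least $e^{-o(s)}$.

With probability $\Omega(s^{-4})$ we have $|\gamma_{1,k}-\gamma_{2,k}|\le s^{-2}$ for $k=1,2$. Fix such a $\gamma$, which also fixes $\epsilon$. All estimates below are uniform in this choice. Write $\ell=\ell_s=\Theta(s^\eta)$, and recall that $F,G\ge1/30$.

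If $\epsilon\le s^{-90}$, each acceptance has probability at most $s^{-3}$. With probability $1-o(1)$, no vote is then cast in the first $s$ learning subphases, and the tie sends both players to arm $1$. This case does not arise for fixed $\epsilon$ and large $T$. From now on, assume $\epsilon>s^{-90}$.

Let $d_{j,i}\in[-\ell,\ell]$ be player $j$'s votes for arm $1$ minus his votes for arm $2$ in learning subphase $i\le s$. Different subphases are independent. Exchanging the two rows of $\gamma$, with $\epsilon$ held fixed, exchanges the laws of $d_{1,i}$ and $d_{2,i}$. The exchange alters no comparison of payoffs, because $3/8,1/2,3/4,1$ are at least $1/8>\Gamma$ apart. It alters each acceptance or switching probability by $O(s^{-2})$, because $x\mapsto\epsilon^x$ is $30$-Lipschitz on $[1/30,\infty)$ for every $\epsilon\in(0,1)$. The two versions of a subphase can thus be coupled to cast the same votes except with probability $O(\ell s^{-2})$. Hence
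\[
|\bbE d_{1,i}-\bbE d_{2,i}|=O(\ell^2s^{-2}).
\]
Put $r=\lceil8\sqrt s\rceil$ and $S_j=\sum_{i\le s-r}d_{j,i}$. Then $|\bbE S_1-\bbE S_2|=o(1)$ and $\operatorname{Var}S_j\le s\ell^2$. By Chebyshev's inequality, for large $s$, both $S_1$ and $S_2$ lie within $3\ell\sqrt s$ of $\bbE S_1$ with probability at least $1/2$.

Let $k=1$ if $\bbE S_1\ge0$, and $k=2$ otherwise. Consider the independent event that, in each of the last $r$ learning subphases, both players accept arm $k$ in the first round and never experiment. Its probability is at least
\[
\Big(\tfrac14\,\epsilon\,(1-\epsilon)^{2\ell}\Big)^r=e^{-O(s^{1/2+\eta})}=e^{-o(s)}.
\]
For large $s$, it gives each player at least $r\ell/2\ge4\ell\sqrt s$ further votes for arm $k$ and none for the other arm. When both events occur, both players have strictly more votes for arm $k$, and both exploit it.
\end{proof}

\end{document}
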